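# The Minimax Regret of Sparse Nonparametric Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider contextual bandits with $n$ rounds, $K$ actions and adaptively chosen contexts, in which the mean reward combines $s$ features from an infinite dictionary. Flynn, Olkhovskaya and Rognon-Vael determined the minimax regret up to logarithmic factors when $K$ and $s$ are small relative to $n$. We improve their result in two ways. First, for countable dictionaries of effective dimension $D$, we determine the minimax regret for all $n$, $K$, $s$ and $D$, up to a factor of $\log^{3/4}(nD)$. When $D/s\le K\le D$ and $n\ge sD$, the rate is $(KsD)^{1/4}\sqrt n$, which improves on their bound of $\sqrt{Ksn}$ by a factor of $(Ks/D)^{1/4}$. Second, we close their logarithmic gap. For long horizons, the minimax regret is $\Theta(\sqrt{Ksn\log n})$ for decaying features with $s\ge2$, and $\Theta(\sqrt{Ksdn\log n})$ for Lipschitz features with a $d$-dimensional parameter.

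## 1 Introduction

A contextual bandit algorithm has to generalise from the contexts it has seen to those it has not. A linear model allows this, provided that someone supplies a short list of suitable features. Flynn et al. (2025) proposed a model in which the learner finds the list itself: the mean reward is a combination of $s$ features drawn from a known infinite dictionary.

For a countable dictionary of effective dimension $D$, they proved that Feel-Good Thompson Sampling (FGTS; Zhang, 2022) has regret $O(\sqrt{Ksn\log(nD)})$. For a dictionary with a $d$-dimensional Lipschitz parameterisation, their bound is $O(\sqrt{Ksdn\log n})$. They also gave lower bounds of order $\sqrt{Ksn}$ and $\sqrt{Ksdn}$, which require $K$ and $s$ to be small relative to $n$. What is the optimal regret outside that range, and are the logarithms necessary inside it?

**Contributions.** For $s\le D$, write
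$$k=\min(K,D),\qquad L=\log(2K),\qquad \Psi(N)=\min\Big\{N,\ ks,\ \sqrt{kL\min(N,sD)}\Big\}.$$

- We show that the minimax regret over dictionaries of effective dimension $D$ is $\sqrt{n\Psi(n)}$, up to a factor of $\log^{3/4}(nD)$, with no condition on $n$ or $K$. Table 1 lists the regimes. The result also holds for sparse linear contextual bandits in dimension $D$.
- For all three regularity conditions of Flynn et al., we prove lower bounds that match their upper bounds up to constants at long horizons.
- For Lipschitz dictionaries with $d\ge\log n$, we determine the minimax regret for all $K$ and $s$, up to a factor of $\sqrt{\log n}$.

| Number of actions | Minimax regret |
|---|---|
| $K\le D/s$ | $\sqrt{Ksn}$ |
| $D/s\le K\le D$ | $(KsD)^{1/4}\sqrt n$ |
| $K\ge D$ and $\log K\le s$ | $(s\log K)^{1/4}\sqrt{Dn}$ |
| $K\ge D$ and $\log K\ge s$ | $\sqrt{sDn}$ |

*Table 1: Rates for $n\ge sD$, omitting powers of $\log(nD)$. The two middle rows are new for $1<s<D$.*

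The best earlier upper bounds that we know of are $\sqrt{Ksn}$ (Flynn et al., 2025), $\sqrt{sDn}$ (Abbasi-Yadkori et al., 2012) and, for dense linear models with $K\le D$, $K^{1/4}\sqrt{Dn}$ (Jin, 2026). For example, if $K=D=n^{1/2}$ and $s=n^{1/4}$, all three equal $n^{7/8}$. The minimax rate is $n^{13/16}$.

**Outline.** Section 2 defines the problem. Sections 3 and 4 state the lower and upper bounds and explain the ideas behind them. Section 5 discusses what remains open. Related work and all proofs are in the appendices.

**Notation.** We write $[m]=\{1,\dots,m\}$. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences, and $\lesssim$, $\gtrsim$, $\asymp$ hide such constants. Throughout, $n,K,D\ge2$.

## 2 Problem Setting

### 2.1 Contextual Bandits

We use the model of Flynn et al. (2025). In round $t\in[n]$, the learner sees a context $X_t=(X_{t,a})_{a\in[K]}$, picks $A_t\in[K]$ and receives $Y_t=f^*(X_t,A_t)+\epsilon_t$. Given the past, $X_t$ and $A_t$, the noise satisfies $\mathbb E e^{\lambda\epsilon_t}\le e^{\lambda^2/8}$ for all $\lambda\in\mathbb R$. The regret is
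$$R_n=\mathbb E\sum_{t=1}^n\Big(\max_a f^*(X_t,a)-f^*(X_t,A_t)\Big).$$
An *environment* consists of $f^*$ and the conditional laws of the contexts and the noise given the history. In particular, the contexts may depend on both $f^*$ and the past.

### 2.2 Sparsity and Regularity Conditions

Under *countable sparsity*, $f^*(x,a)=\sum_{i\ge1}w_i^*\phi_i(x_a)$ with $\|w^*\|_0\le s$ and $\|w^*\|_1\le1$. The dictionary has *envelope* $1\ge b_1\ge b_2\ge\dots>0$ if $\|\phi_i\|_\infty\le b_i$ for all $i$. Three envelopes are of interest:

- Effective dimension at most $D$: $b_i=1$ for $i\le D$, and $b_i=n^{-1/2}$ otherwise.
- Polynomial decay: $b_i=i^{-\beta/2}$ with $\beta>1$. The effective dimension is at most $n^{1/\beta}$.
- Exponential decay: $b_i=\exp(-i^\beta/2)$ with $\beta>0$. The effective dimension is at most $\lceil\log^{1/\beta}n\rceil$.

Under *uncountable sparsity*, $f^*(x,a)=\sum_{i=1}^s w_i^*\phi(x_a,\theta_i^*)$, where $\|w^*\|_1\le1$ and each $\theta_i^*$ is in the Euclidean unit ball of $\mathbb R^d$. Here $|\phi|\le1$, and $\phi$ is $1$-Lipschitz in its second argument.

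The learner knows $n$, $s$ and the dictionary. The minimax regret of a class is the supremum over its dictionaries of $\inf_{\text{policy}}\sup_{\text{environment}}R_n$. We denote it by $\mathfrak R_b$ for envelope $b$, by $\mathfrak R_{\rm eff}$ for effective dimension at most $D$, and by $\mathfrak R_{\rm Lip}$ for uncountable sparsity. These quantities are nondecreasing in $s$, and also in $K$, since actions can be duplicated.

## 3 Minimax Lower Bounds

Our lower bounds share a device that we call *masking*. We divide the actions into $G$ groups, and give each group its own coordinates and its own random parameter. In every round, we subtract from each reward its current posterior mean.

If we condition on the parameter of one group, the rewards of all other groups still have mean zero, so they count as noise. The same process is therefore a sparse bandit problem in $G$ different ways. In each of them, the learner's expected reward is zero, while the best action earns the error of the posterior mean. This error stays large because a typical group is played only $n/G$ times.

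### 3.1 Countable Sparsity

The first bound applies to any number of actions.

**Theorem 1.** *Let $2\le s\le D$. Then*
$$\mathfrak R_{\rm eff}\ \ge\ \frac{c\sqrt{n\Psi(n)}}{\log^{1/4}(2k)}.$$
*If $n\ge(sD)^4$, then for every envelope with $b_D\ge n^{-1/4}$,*
$$\mathfrak R_b\ \ge\ \frac{c\sqrt{n\Psi(n)\log n}}{\log^{1/4}(2k)}.$$

For $s=1$, the first inequality follows from the classical bound $c\min(n,\sqrt{kn})$ for $k$-armed bandits (Auer et al., 2002).

To see where the new rate comes from, take $G=D/s$ groups. In each one we run a version of the dense construction of Jin (2026), with $s$ coordinates and $K/G$ actions. After $n/G$ plays, its gap is about $(K/G)^{1/4}\sqrt{sG/n}$. Masking makes the learner pay this gap in all $n$ rounds, for a total of $(KsD)^{1/4}\sqrt n$.

The second bound uses one action per group and loses only constants.

**Theorem 2.** *For every $s\ge2$ and every envelope $b$,*
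$$\mathfrak R_b\ \ge\ c\sqrt{Ksn\,\log\Big(1+\frac{n\,b_{Ks}^2}{Ks^2}\Big)}.$$

### 3.2 Uncountable Sparsity

**Theorem 3.** *For all $s,d\ge1$,*
$$\mathfrak R_{\rm Lip}\ \ge\ c\sqrt{Ksdn\,\log\Big(1+\frac{n}{dK^{1+2/d}s^{2+2/d}}\Big)}.$$
*If $d\ge\log n$, then also $\mathfrak R_{\rm Lip}\ge c\sqrt{n\Phi}$, where $\Phi=\min\{n,\ Ksd,\ \sqrt{Kdn}\}$.*

For comparison, the bound $\sqrt{Ksdn}/8$ of Flynn et al. requires $n\ge dK^3s^{3+2/d}$. The environments behind Theorems 2 and 3 have rewards in $\{\pm\frac12\}$, and their contexts depend on $f^*$ only through the observed history.

## 4 Matching Upper Bounds

### 4.1 Method

Both types of sparsity reduce to the following situation. The learner sees vectors $x_{t,a}\in[-1,1]^D$, and there is an unknown $w\in\mathbb R^D$ such that
$$\|w\|_0\le s,\qquad \|w\|_1\le1,\qquad |f^*(X_t,a)-\langle w,x_{t,a}\rangle|\le n^{-1/2}\quad\text{for all }t,a.\tag{1}$$

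We run exponential weights over a set of experts. Before $A_t$ is chosen, each expert $\xi$ recommends an action $a_t(\xi)$, and each action is given a bonus $B_t(a)\in[0,2]$.

The vectors of round $t$ span a space of dimension at most $k$. By the Kiefer–Wolfowitz theorem (Lattimore and Szepesvári, 2020, Theorem 21.1), there is a distribution $\pi_t$ on $[K]$ whose second-moment matrix $\Sigma$ is invertible on this span and satisfies $\max_a x_{t,a}^\top\Sigma^+x_{t,a}\le k$. Here $\Sigma^+$ is the pseudo-inverse.

> **Algorithm 1.** *Input:* a prior $P$ over experts and a budget $H\ge1$.
>
> Set $\eta=\sqrt{H/(kn)}$. If $\eta k>1/2$, play arbitrarily. Otherwise, in each round $t$:
>
> 1. Let $q_t$ be the law of $a_t(\xi)$ under $P_t(d\xi)\propto\exp\big(\eta\sum_{u<t}\hat g_u(a_u(\xi))\big)P(d\xi)$.
> 2. Draw $A_t$ from $p_t=(1-\eta k)q_t+\eta k\,\pi_t$ and observe $Y_t$.
> 3. Set $\Sigma_t=\sum_a p_t(a)x_{t,a}x_{t,a}^\top$ and $\ell_t(a)=x_{t,a}^\top\Sigma_t^+x_{t,a}$.
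> 4. Set $\hat g_t(a)=x_{t,a}^\top\Sigma_t^+x_{t,A_t}Y_t+B_t(a)+C_1\eta\,(k+\ell_t(a))$.

The absolute constant $C_1$ is fixed in Lemma 10.

The main step is the choice of experts. We first predict each reward by sparse online regression, and then fit a ridge regression to these *predictions*. In every round, the error of this fit is a known linear function of a single vector, whose expected squared norm is $O(s\log(nD))$. Each expert is a guess of this vector, and the prior is Gaussian with variance $\sigma^2$.

Up to logarithms, competing with guesses near the truth costs $\sqrt{ksn}/\sigma$, and their remaining inaccuracy costs $\sigma\sqrt{DLn}$. The best $\sigma$ gives $(ksDL)^{1/4}\sqrt n$.

### 4.2 Countable Sparsity

**Theorem 4.** *For $1\le s\le D$,*
$$\mathfrak R_{\rm eff}\le C\sqrt{n\Psi(n)\log(nD)}.$$
*Under polynomial decay with $K\le n$, we also have $\mathfrak R_b\le C\sqrt{Kn\,(n/K)^{1/(2+\beta)}\log n}$ for every $s$.*

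Theorems 1 and 4 differ by a factor of order at most $\log^{3/4}(nD)$, however large $K$ is. When $n\ge(sD)^4$, the factor is only $\log^{1/4}(2k)$.

### 4.3 Uncountable Sparsity

**Theorem 5.** *For all $s,d\ge1$, $\mathfrak R_{\rm Lip}\le C\sqrt{n\Phi\log n}$.*

We now collect the consequences for the three regularity conditions.

**Corollary 6.** *Fix $\varepsilon\in(0,1)$. In (a)–(c), the implied constants depend only on $\varepsilon$. In (a), (b), (d) and (e), assume $s\ge2$.*

*(a) Under polynomial decay, $\mathfrak R_b=\Theta(\sqrt{Ksn\log n})$ if $K^{1+\beta}s^{2+\beta}\le n^{1-\varepsilon}$.*

*(b) Under exponential decay, $\mathfrak R_b=\Theta(\sqrt{Ksn\log n})$ if $Ks^2e^{(Ks)^\beta}\le n^{1-\varepsilon}$ and $\log^{1/\beta}n\le n$.*

*(c) $\mathfrak R_{\rm Lip}=\Theta(\sqrt{Ksdn\log n})$ if $dK^{1+2/d}s^{2+2/d}\le n^{1-\varepsilon}$.*

*(d) Under exponential decay, let $n\ge n_0(\beta)$, and evaluate $\Psi$ at $D=\lceil\log^{1/\beta}n\rceil$ and sparsity $\min(s,D)$. For all $K$ and $s$, $\mathfrak R_b$ equals $\sqrt{n\Psi(n)\log n}$ up to a factor of $C_\beta(\log\log n)^{1/4}$.*

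*(e) Under polynomial decay with $K$ and $\beta$ fixed, $\mathfrak R_b$ equals $\sqrt{n\min(s,n^{1/(2+\beta)})}$ up to a factor of $O(\sqrt{\log n})$, for all $s$.*

Thus FGTS, with the priors of Flynn et al., is optimal up to constants in cases (a)–(c).

## 5 Discussion

The rate $\sqrt{Ksn}$ describes dictionaries of effective dimension $D$, up to logarithms, as long as $Ks\le D$ and $Ks^2\le n$. Polynomially beyond either threshold, polynomially smaller regret is possible.

### 5.1 Scope of the Lower Bounds

Our hard environments use adaptive contexts and non-Gaussian noise. The model of Flynn et al. allows both, and their upper bounds cover both. Their lower bounds, however, hold with fixed contexts and Gaussian noise, and we do not determine the rates under those restrictions. Our lower bounds also concern the worst dictionary in each class, rather than a particular kernel or activation function.

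### 5.2 Remaining Gaps

For polynomial decay with large $K$, and for Lipschitz dictionaries with large $K$ and small $d$, our bounds can still differ polynomially. Our policies need to know $s$, and we do not have a polynomial-time implementation of them.

## Appendix A. Related Work

### A.1 Sparse Linear Bandits

Abbasi-Yadkori et al. (2012) obtained regret $\tilde O(\sqrt{sDn})$ for arbitrary action sets, which is tight when there are sufficiently many actions (Lattimore and Szepesvári, 2020, Theorem 24.3). The idea of fitting a ridge regression to online predictions is theirs. Flynn et al. (2025) settled the case $K\le D/s$ at long horizons, up to logarithms. These results are the last and first rows of Table 1.

### A.2 Linear Bandits with Adaptive Contexts

The closest work on the dependence on $K$ is by Jin (2026). For dense models in the Euclidean unit ball and $n\ge D^2$, Jin proves the rates that Table 1 gives at $s=D$.

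Lemma 9 follows that paper in planting an action correlated with the error of a Gaussian posterior, and in using product action sets. We add masking, which produces sparse instances, and a rescaling between epochs, which produces the factor $\sqrt{\log n}$. Jin's algorithms also run exponential weights on rewards with a bonus. Their experts are sequences of corrections to the usual ridge estimate, and their guarantees do not involve sparsity.

### A.3 Other Techniques

Ito (2024) and Chase et al. (2025) hide one informative group of arms among many in lower bounds for bandits with expert advice. They bound the probability of detecting the group, whereas masking makes detection impossible. Li et al. (2019) used geometrically growing contexts to gain a factor of $\sqrt{\log n}$ in linear bandits. Lemma 8 combines this with a first-moment form of the van Trees inequality (Gill and Levit, 1995). A lower bound of order $K^{1/4}n^{3/4}$ for high-dimensional Euclidean models is due to Abe and Long (1999).

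Algorithm 1 is EXP4 (Auer et al., 2002) with a corrected least-squares estimator (Bartlett et al., 2008; Zimmert and Lattimore, 2022). Our Gaussian comparator comes from PAC-Bayesian margin bounds (Langford and Shawe-Taylor, 2002), and the sampling argument in Lemma 12(ii) is Maurey's (Pisier, 1981).

## Appendix B. Proofs of the Lower Bounds

### B.1 Auxiliary Lemmas

Both constructions have the following form. The actions are split into groups. Group $g$ has hidden variables, including a parameter $\theta_g$, and the parameters are independent. Every later variable, whether public or hidden in a group, is generated from the public past, fresh randomness and the hidden variables of at most one group (its own group, if it is hidden).

Let $\mathcal H_t$ be the public history just before $A_t$ is chosen. It contains everything the learner has seen, and possibly more. A bar denotes conditional expectation given $\mathcal H_t$. By induction and Bayes' rule, the groups are conditionally independent given $\mathcal H_t$, and their conditional laws do not depend on the policy.

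Given the hidden variables, an action $a$ in group $g$ has mean reward $\mu_t(a)$. This is a function of $\theta_g$ and $\mathcal H_t$, chosen so that $\bar\mu_t(a)=0$. Define
$$\mu_t^g(a)=\mu_t(a)\,\mathbb I\{a\text{ is in group }g\},\qquad \Delta_{t,g}=\max_a\mu_t^g(a)-\mu_t^g(A_t).$$

**Lemma 7 (Masking).** *For every policy and every $g$,*
$$\mathbb E[Y_t\mid\theta_g,\mathcal H_t,A_t]=\mu_t^g(A_t)\qquad\text{and}\qquad\mathbb E\Delta_{t,g}=\mathbb E\max_a\mu_t^g(a).$$

*Proof.* Given $\mathcal H_t$, the action and the groups are mutually independent. If $A_t$ is outside group $g$, the conditional mean of $Y_t$ is therefore $\bar\mu_t(A_t)=0$. Otherwise it is $\mu_t(A_t)$. The same independence gives $\mathbb E\mu_t^g(A_t)=0$. ∎

Conditioning on $\theta_g$, and integrating out the other variables that the learner does not see, thus gives an environment with mean rewards $\mu_t^g$. In each application we check that these means are sparse and that the noise is admissible.

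The first construction has one action per group. Fix integers $p,m\ge1$ and $\gamma\in(0,1/8]$, and set
$$z=\frac{n\gamma^2}{Kmp^2},\qquad \Lambda=\tfrac12\log(1+z),\qquad \gamma_t=\gamma e^{-\Lambda(n-t)/(2n)}.$$
Each $\theta_a$ is a $p\times m$ array of independent entries with density $\cos^2(\pi y/2)$ on $(-1,1)$. In round $t$, publish a uniform column $j_t\in[m]$ and uniform signs $\sigma_t\in\{\pm1\}^p$. Let
$$\mu_t(a)=\frac{\gamma_t}{p}\sum_{i=1}^p\sigma_{t,i}\big(\theta_{a,i,j_t}-\bar\theta_{a,i,j_t}\big)\in[-\tfrac14,\tfrac14],\tag{2}$$
and let $Y_t=\pm\frac12$ with probability $\frac12\pm\mu_t(A_t)$. By Hoeffding's lemma, the noise in each of the resulting environments is admissible.

**Lemma 8.** *For every policy,*
$$\frac1K\sum_{a=1}^K\sum_{t=1}^n\mathbb E\Delta_{t,a}\ge\frac1{32}\sqrt{Kpmn\log(1+z)}.$$

*Proof.* Fix $t$ and an entry $\theta=\theta_{a,i,j}$. Let $S$ be the derivative in $\theta$ of the logarithm of the joint density of the parameters and $\mathcal H_t$, and let $J=\mathbb ES^2$. The centring terms in (2) are functions of the history, so their derivatives vanish. Hence $S$ is the prior score plus a sum of martingale differences. The prior has Fisher information $\pi^2$. A reward has information $1/(\frac14-\mu^2)\le6$ about its mean $\mu$. Therefore
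$$J\le\pi^2+\frac6{p^2}\sum_{u<t}\gamma_u^2\,\mathbb P(A_u=a,\ j_u=j).$$
We have $\sum_{u<t}\gamma_u^2\le\gamma_t^2/(e^{\Lambda/n}-1)\le\gamma_t^2n/\Lambda$. Also, $\Lambda e^\Lambda\le e^{2\Lambda}-1=z$, which gives $1\le\gamma_t^2n/(Kmp^2\Lambda)$. So the average of $J$ over all entries is at most $16\gamma_t^2n/(Kmp^2\Lambda)$.

For $y>0$, let $\psi$ be $\theta-\bar\theta$ clipped to $[-y,y]$. The joint density vanishes at $\theta=\pm1$, so integration by parts gives
$$\mathbb P(|\theta-\bar\theta|<y)=-\mathbb E[\psi S]\le y\sqrt J.$$
Integrating the complementary probability over $y\in[0,J^{-1/2}]$ yields $\mathbb E|\theta-\bar\theta|\ge1/(2\sqrt J)$. By Jensen's inequality, the average of $\mathbb E|\theta-\bar\theta|$ over all entries is at least $p\sqrt{Km\Lambda/n}/(8\gamma_t)$.

The pair $(j_t,\sigma_t)$ is independent of these errors. Khintchine's inequality gives $\mathbb E|\langle\sigma_t,e\rangle|\ge\|e\|_2/\sqrt2\ge\|e\|_1/\sqrt{2p}$ for fixed $e\in\mathbb R^p$. Hence
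$$\frac1K\sum_a\mathbb E|\mu_t(a)|\ge\frac{\sqrt{Kpm\Lambda/n}}{8\sqrt2}.$$
By Lemma 7, $\mathbb E\Delta_{t,a}=\mathbb E\max(\mu_t(a),0)=\frac12\mathbb E|\mu_t(a)|$. Summing over $t$ completes the proof. ∎

The second construction has many actions per group. It uses the *coordinate dictionary* on $[-r,r]^D$, in which $\phi_i$ returns the $i$th coordinate for $i\le D$ and is zero for $i>D$.

**Lemma 9.** *Let $G,h,q,\kappa$ be positive integers and let $p=hq$. Suppose that*
$$\kappa\le q,\qquad p+1\le s,\qquad G(p+1)\le D,\qquad G(2\kappa)^h\le K.$$
*For $r\in(0,1]$ and $\Lambda\in[1,n]$, set $N=nr^2e^{-4\Lambda}/\Lambda$ and $U=\min(Gp^2,N)$. For the coordinate dictionary on $[-r,r]^D$ and every policy, there is an environment in which*
$$R_n\ge c\sqrt{n\Lambda\min\big(U,\ h\sqrt{G\kappa U}\big)}.$$

*Proof.* **Step 1: parameters.** Let $\alpha\in(0,1)$ be a sufficiently small absolute constant. Set
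$$\delta^2=\frac{\alpha\Lambda U}{32np^2},\qquad\rho^2=\min\Big(\frac12,\ h\sqrt{\frac{G\kappa}U}\Big),\qquad T=\Big\lceil\frac{\rho^2n}\Lambda\Big\rceil,\qquad\omega=\frac{16T\delta^2}G.$$
Divide time into $M=\lceil n/T\rceil$ epochs of length $T$, the last possibly shorter. Let $\gamma_j=(1-\rho^2)^{M-j}$ for $j\in[M]$.

Since $U\le n/\Lambda$, we have $\rho^2n/\Lambda\ge1/2$. Thus $T\le2\rho^2n/\Lambda$ and $\omega\le\alpha\rho^2U/(Gp^2)$. Also, $M-1\le\Lambda/\rho^2$, so $\gamma_1\ge e^{-2\Lambda}$. It follows that
$$\omega\le\alpha\rho^2,\qquad\frac{\omega\rho^2q^2}\kappa\le\alpha,\qquad\frac{p\delta}{\gamma_1}\le\sqrt\alpha\,r,\qquad\rho^2\ge\frac1{2p}.\tag{3}$$

**Step 2: a Gaussian experiment.** Draw $\theta_g\sim\mathcal N(0,\delta^2\gamma_1^{-2}I_p)$ independently for $g\in[G]$. At the start of epoch $j$, the posterior of $\gamma_j\theta_g/\delta$ will be Gaussian, with some mean $m_g$ and precision matrix $P_g$. Write
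$$\gamma_j\theta_g/\delta=m_g+P_g^{-1/2}Z_g.$$
Let $\zeta_g=\rho Z_g+\sqrt{1-\rho^2}Z_g'$, where $Z_g'$ is a fresh standard Gaussian vector. Then
$$Z_g=\rho\zeta_g+\sqrt{1-\rho^2}\,\xi_g,$$
where $\zeta_g$ and $\xi_g$ are independent standard Gaussian vectors.

Split the coordinates of each group into $h$ *cells* of size $q$, and let $\zeta^i$ be the part of $\zeta_g$ in cell $i$. Consider a pair $(F_i,v_i)$ with the following law:

- $F_i=\chi_iO_i$, where $\chi_i\ge0$, $\chi_i^2$ is chi-squared with $q$ degrees of freedom, and $O_i$ is a uniform $q\times\kappa$ matrix with orthonormal columns;
- $v_i$ is uniform on $\{\pm e_1,\dots,\pm e_\kappa\}$;
- $\chi_i$, $O_i$ and $v_i$ are independent.

Under this law, $F_iv_i$ is standard Gaussian. We draw $(F_i,v_i)$ conditionally on $F_iv_i=\zeta^i$. Given the public past, all the $F_i$, $v_i$ and $\xi_g$ are then independent and have the stated laws. Publish the matrices $F_i$.

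During the epoch, group $g$ offers the $(2\kappa)^h$ vectors $x\in\{\pm1\}^p$ whose part in each cell $i$ is $\operatorname{sign}(F_iv)$ for some signed basis vector $v$. This set is symmetric and contains $\operatorname{sign}(\zeta_g)$. We duplicate actions to reach a total of $K$. Playing $x$ in group $g$ produces the public observation
$$\gamma_j\langle\theta_g,x\rangle+\mathcal N(0,1/16).\tag{4}$$
After epoch $j<M$, publish all the $v_i$, and for each $g$ publish $\gamma_{j+1}\theta_g/\delta+\mathcal N(0,\rho^{-2}I_p)$.

**Step 3: the posterior stays spread out.** Publishing the $v_i$ reveals $\zeta_g$, and $(F_i,v_i)$ depends on $\theta_g$ only through $\zeta_g$. So the posterior at the start of the next epoch is again Gaussian.

Conditioning on $\zeta_g$ divides the precision by $1-\rho^2$. Each observation (4) adds $16\delta^2xx^\top$. Passing from $\gamma_j$ to $\gamma_{j+1}$ multiplies by $(1-\rho^2)^2$, and the final observation adds $\rho^2I$. The new precision is therefore
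$$(1-\rho^2)P_g+\rho^2I+16\delta^2(1-\rho^2)^2\sum xx^\top,$$
where the sum is over the plays of group $g$ in the epoch.

Initially $P_g=I$, so $P_g\succeq I$ in every epoch. The average eigenvalue $\nu=(Gp)^{-1}\sum_g\operatorname{tr}P_g$ is updated to at most $(1-\rho^2)\nu+\rho^2+\omega$. By (3), $\nu\le2$ in every epoch. Jensen's inequality gives
$$\frac1G\sum_g\operatorname{tr}P_g^{-1/2}\ge\frac p{\sqrt2}.\tag{5}$$

**Step 4: the posterior mean is inaccurate.** Fix a round $t$ in epoch $j$, and condition throughout this step on the public history before the $F_i$ are drawn. Define
$$S_{t,g}=\max_x\gamma_j\langle\theta_g-\bar\theta_g,x\rangle=\delta\max_x\langle P_g^{-1/2}(Z_g-\bar Z_g),x\rangle\ge0,$$
where $x$ ranges over the vectors of group $g$. We claim that
$$\mathbb ES_{t,g}^2\le\delta^2p^2,\qquad\frac1G\sum_g\mathbb ES_{t,g}\ge\frac{\delta\rho p}2.\tag{6}$$
The first inequality follows from $S_{t,g}\le\delta\sqrt p\,\|Z_g-\bar Z_g\|_2$. For the second, take $x=\operatorname{sign}(\zeta_g)$. Since
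$$\mathbb E\langle P_g^{-1/2}Z_g,\operatorname{sign}(\zeta_g)\rangle=\rho\sqrt{2/\pi}\operatorname{tr}P_g^{-1/2},$$
inequality (5) gives
$$\frac1G\sum_g\mathbb ES_{t,g}\ge\frac{\delta\rho p}{\sqrt\pi}-\frac{\delta\sqrt p}G\sum_g\big(\rho\,\mathbb E\|\bar\zeta_g\|_2+\mathbb E\|\bar\xi_g\|_2\big).\tag{7}$$

Consider a round $u<t$ of the epoch in which $x$ was played in group $g$. For a cell $i$ of that group, let $y_{u,i}$ be the part of $P_g^{-1/2}x$ in cell $i$. For other cells, let $y_{u,i}=0$. The quantities $W_i=\sum_u\|y_{u,i}\|_2^2$ satisfy $\sum_iW_i\le Tp$, where the sum runs over all $Gh$ cells.

We first bound $\bar\xi_g$. Given $\mathcal H_t$ and all the $v_i$, the vector $\xi_g$ is Gaussian with precision $I+E_g$, where $E_g\succeq0$ and $\operatorname{tr}E_g\le16\delta^2\sum_{i\text{ in }g}W_i$. By Jensen's inequality,
$$\mathbb E\|\bar\xi_g\|_2^2\le p-\mathbb E\operatorname{tr}(I+E_g)^{-1}\le\mathbb E\operatorname{tr}E_g.$$
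Consequently,
$$\frac1G\sum_g\mathbb E\|\bar\xi_g\|_2^2\le\omega p\le\alpha\rho^2p.\tag{8}$$

We next bound $\bar\zeta_g$. Let $W=\alpha^{-1/3}Tq/G$. At most a fraction $\alpha^{1/3}$ of the cells have $W_i>W$.

Fix a cell $i$. Let $\mathbb Q$ be the law obtained by deleting the term $\delta\rho\langle F_iv_i,y_{u,i}\rangle$ from each observation (4) of this epoch. Under $\mathbb Q$, $v_i$ is uniform and independent of $\mathcal H_t$. Stop both experiments at round $t$, or just before an observation that would make $W_i$ exceed $W$, whichever comes first. By the chain rule, the stopped laws, including the hidden variables, satisfy
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=8\delta^2\rho^2\,\mathbb E_{\mathbb Q}\sum_u\langle F_iv_i,y_{u,i}\rangle^2\le\frac{8\delta^2\rho^2W\,\mathbb E\chi_i^2}\kappa=\frac{\omega\rho^2q^2}{2\kappa\alpha^{1/3}}\le\frac{\alpha^{2/3}}2.$$

Regard $\bar v_i$ as a fixed function of the history. The variable $\langle v_i,\bar v_i\rangle\mathbb I\{W_i\le W\}$ is determined by the stopped experiment, lies in $[-1,1]$ and has mean zero under $\mathbb Q$. Pinsker's inequality gives
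$$\mathbb E\big[\|\bar v_i\|_2^2\,\mathbb I\{W_i\le W\}\big]=\mathbb E\big[\langle v_i,\bar v_i\rangle\mathbb I\{W_i\le W\}\big]\le\alpha^{1/3}.$$
Hence the average of $\mathbb E\|\bar v_i\|_2^2$ over cells is at most $2\alpha^{1/3}$. We have $\|\bar\zeta^i\|_2=\chi_i\|\bar v_i\|_2$, $\|\bar v_i\|_2\le1$ and $\mathbb E\chi_i^4\le3q^2$. By the Cauchy–Schwarz inequality,
$$\frac1G\sum_g\mathbb E\|\bar\zeta_g\|_2^2\le\sqrt6\,\alpha^{1/6}p.\tag{9}$$
Since $1/\sqrt\pi>1/2$, inequalities (7)–(9) prove (6) for small $\alpha$.

**Step 5: masking.** Let $V_g=\exp(C_0p\|\theta_g\|_2^2/r^2)$, which is at least $\exp(C_0\|\theta_g\|_1^2/r^2)$. Call group $g$ *on* in round $t$ if $\bar V_g\le2$.

If $\mathbb E\exp(X^2/y^2)\le2$, then $X-\mathbb EX$ is $Cy$-sub-Gaussian (Vershynin, 2018, Proposition 2.5.2 and Lemma 2.6.8). Using this and Jensen's inequality, we can fix an absolute constant $C_0$, independent of $\alpha$, such that:

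- $V_g\le2$ implies $\|\theta_g\|_1\le r/2$;
- if $g$ is on, then $\|\bar\theta_g\|_1\le r/2$, and each $\gamma_j\langle\theta_g-\bar\theta_g,x\rangle$ is $\frac14$-sub-Gaussian given $\mathcal H_t$.

Assign $p+1$ of the $D$ coordinates to each group. If $g$ is on, its action $x$ has feature vector $(r\gamma_jx,\,-2\gamma_j\langle\bar\theta_g,x\rangle)$ on these coordinates and zero elsewhere. Its reward is (4) minus $\gamma_j\langle\bar\theta_g,x\rangle$. If $g$ is off, its features and rewards are zero. All features lie in $[-r,r]$. The learner sees only functions of the public history, so (6) applies to every policy.

Condition on a value of $\theta_g$ with $V_g\le2$. By Lemma 7, the mean rewards are linear in the features, with weights $(\theta_g/r,1/2)$ on the coordinates of group $g$ and zero elsewhere. This weight vector is $s$-sparse and has $\ell_1$ norm at most $1$. The noise is conditionally sub-Gaussian with variance proxy at most $\frac1{16}+\frac1{16}\le\frac14$. So the environment is admissible.

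It remains to bound the effect of the two truncations. By (3), $V_g$ has the law of $\exp(yX/p)$, where $X$ is chi-squared with $p$ degrees of freedom and $y\le C_0\alpha\le1/8$. Thus
$$\mathbb EV_g=(1-2y/p)^{-p/2}\le\frac32,\qquad\frac{\mathbb EV_g^2}{(\mathbb EV_g)^2}=\Big(1+\frac{4y^2/p^2}{1-4y/p}\Big)^{p/2}\le e^{4y^2/p}.$$
By Chebyshev's inequality and (3), both $\mathbb P(V_g>2)$ and $\mathbb P(\bar V_g>2)$ are at most $C\alpha^2\rho^2$.

We have $0\le\Delta_{t,g}\le2S_{t,g}$, and Lemma 7 gives $\mathbb E\Delta_{t,g}=\mathbb E[S_{t,g}\mathbb I\{\bar V_g\le2\}]$. By (6) and the Cauchy–Schwarz inequality,
$$\frac1G\sum_g\mathbb E\big[\Delta_{t,g}\mathbb I\{V_g\le2\}\big]\ge\frac{\delta\rho p}2-C\alpha\,\delta\rho p\ge\frac{\delta\rho p}4.$$
Summing over $t$, some admissible environment has regret at least $n\delta\rho p/4$. This is a constant multiple of $\sqrt{n\Lambda U\rho^2}$, which proves the lemma. ∎

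### B.2 Proof of Theorem 1

We first choose the integers in Lemma 9 so that
$$\min\big(U,\ h\sqrt{G\kappa U}\big)\gtrsim\Psi(N)/\sqrt{\log(2k)}.\tag{10}$$

*Case $K\le2D/s$.* Here $k=K$. Take $G=\lfloor K/2\rfloor$, $h=\kappa=1$ and $q=s-1$. The left side of (10) is of order $\min(N,Ks,\sqrt{KN})$, and $L=\log(2k)$, so (10) holds.

In the other two cases we take $G=\lfloor D/s\rfloor$ and $p\asymp s$. Then $U\asymp\min(N,sD)\ge\Psi(N)$, so only the second term in (10) needs checking.

*Case $2D/s<K\le2D$.* Take $h=1$, $q=s-1$ and $\kappa=\min(q,\lfloor K/(2G)\rfloor)\ge1$. Then $G\kappa\asymp k$ and $L\le2\log(2k)$, which gives (10).

*Case $K>2D$.* Take
$$h=\min\Big(s-1,\Big\lfloor\frac{\log K}{\log(2D)}\Big\rfloor\Big),\qquad q=\kappa=\Big\lfloor\frac{s-1}h\Big\rfloor.$$
Then $G(2\kappa)^h\le(2D)^h\le K$ and $h^2G\kappa\asymp hD$. If $h=s-1$, then $hD\gtrsim U$. Otherwise $h\gtrsim L/\log(2k)$. Either way, (10) holds.

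The function $\Psi$ is nondecreasing, is constant on $[sD,\infty)$, and satisfies $\Psi(yN)\ge y\Psi(N)$ for $y\in(0,1]$. The choice $r=\Lambda=1$ therefore proves the first inequality.

For the second, take $r=n^{-1/4}$ and $\Lambda=\max(1,\frac1{20}\log n)$. The coordinate dictionary respects the envelope, and
$$N\ge\sqrt n\,e^{-5\Lambda}\ge e^{-5}n^{1/4}\ge e^{-5}sD.$$
Thus $\Psi(N)\ge e^{-5}\Psi(n)$. ∎

### B.3 Proof of Theorem 2

Use Lemma 8 with $p=s-1$, $m=1$ and $\gamma=b_{Ks}/8$. Take the coordinate dictionary on $[-b_{Ks},b_{Ks}]^{Ks}$, and assign $s$ coordinates to each action. In round $t$, action $a$ has the feature vector
$$\Big(2\gamma_t\sigma_t,\ -\frac{2\gamma_t}p\langle\sigma_t,\bar\theta_a\rangle\Big)$$
on its own coordinates and zero elsewhere.

Put the weights $(\theta_a/(2p),1/2)$ on the coordinates of action $a$. They are $s$-sparse, have $\ell_1$ norm at most $1$ and produce the means $\mu_t^a$. By Lemmas 7 and 8, for some $a$ and some value of $\theta_a$,
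$$R_n\ge\frac1{32}\sqrt{K(s-1)n\log\Big(1+\frac{nb_{Ks}^2}{64Ks^2}\Big)}.$$
The constant inside the logarithm can be removed, since $\log(1+y/C)\ge\log(1+y)/C$ for $C\ge1$. ∎

### B.4 Proof of Theorem 3

We use the volume bound: for $r\le1$, the unit ball of $\mathbb R^d$ contains at least $r^{-d}$ points at mutual distance at least $r$.

Let $m=\max(1,\lfloor d/3\rfloor)\ge d/5$. We first construct a measurable map $\tau:(-1,1)^m\to\mathbb R^d$ such that
$$\|\tau(u)\|_2\le\tfrac17,\qquad\|\tau(u)-\tau(u')\|_2\ge\tfrac1{75}\|u-u'\|_\infty.\tag{11}$$
For $d\le2$, take $\tau(u)=ue_1/7$. For $d\ge3$, choose $8^m\le2^d$ points $y(\mathbf k)$ in the unit ball at mutual distance at least $1/2$, indexed by $\mathbf k\in\{0,\dots,7\}^m$. Expand $(u+\mathbf 1)/2=\sum_{l\ge1}8^{-l}\mathbf k_l$ in base $8$, and set $\tau(u)=\sum_{l\ge1}8^{-l}y(\mathbf k_l)$.

If the expansions of $u$ and $u'$ first differ at level $l$, then $\|u-u'\|_\infty\le16\cdot8^{-l}$ and $\|\tau(u)-\tau(u')\|_2\ge(\frac12-\frac27)8^{-l}$. This proves (11).

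Let $r=(Ks)^{-1/d}$. Choose centres $o_{a,i}$, for $a\in[K]$ and $i\in[s]$, in the ball of radius $1/2$ at mutual distance at least $r/2$. The sets
$$\Theta_{a,i}=\{o_{a,i}+r\tau(u):u\in(-1,1)^m\}$$
lie in the unit ball and are at mutual distance at least $3r/14$.

Use Lemma 8 with $p=s$ and $\gamma=r/75$. Let $X_{t,a}=(a,\gamma_t,j_t,\sigma_t,\bar\theta_a)$, and define
$$\phi\big(X_{t,a},\ o_{a',i}+r\tau(u)\big)=\mathbb I\{a'=a\}\,\gamma_t\sigma_{t,i}\big(u_{j_t}-\bar\theta_{a,i,j_t}\big).$$
This is $1$-Lipschitz on each $\Theta_{a',i}$ by (11). It is $1$-Lipschitz on their union because $4\gamma\le3r/14$. Extend it to the unit ball by McShane's formula and clip it to $[-1,1]$.

The weights $1/s$ and the parameters $o_{a,i}+r\tau(\theta_{a,i,\cdot})$, $i\in[s]$, produce the means $\mu_t^a$. Since $z\ge n/(75^2dK^{1+2/d}s^{2+2/d})$, Lemmas 7 and 8 prove the first claim.

Now let $d\ge\log n$, so that $n^{2/d}\le e^2$. If $Kd<n$, apply the first claim with sparsity $s'=\min(s,\lfloor\sqrt{n/(Kd)}\rfloor)$. Then $Ks'\le n$, the logarithm is at least $\log(1+e^{-2})$, and $Ks'd\gtrsim\Phi$. If $Kd\ge n$, apply it with sparsity $1$ and $K'=\min(K,n)$ actions. Since $K'd\ge n$, the bound is of order at least $\sqrt{K'dn\cdot n/(K'd)}=n$. ∎

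## Appendix C. Proofs of the Upper Bounds

In Sections C.1 and C.2 we assume (1). We write $f_t(a)=f^*(X_t,a)$, $x_t=x_{t,A_t}$ and $\iota=\log(nD)$. Let $\mathcal W$ be an $n^{-1/2}$-net, in $\ell_1$, of the $s$-sparse vectors in the unit $\ell_1$ ball. We can take $|\mathcal W|\le D^s(1+2\sqrt n)^s$, so $\log|\mathcal W|\le Cs\iota$. Let $w_0\in\mathcal W$ be closest to $w$.

### C.1 Auxiliary Lemmas

The first lemma allows the comparator to be chosen after the interaction has ended.

**Lemma 10.** *Let $g_t=f_t+B_t$. Let $Q$ be a distribution over experts, which may depend on the whole history, with $\mathbb E\,\mathrm{KL}(Q\|P)\le H$. Then Algorithm 1 satisfies*
$$R_n\le C\sqrt{knH}+\mathbb E\sum_tB_t(A_t)+\mathbb E\sum_t\int\Big(\max_af_t(a)-g_t(a_t(\xi))\Big)Q(d\xi).$$

We call the last integral the *shortfall* in round $t$.

*Proof.* It suffices to prove
$$\mathbb E\sum_t\Big(\int g_t(a_t(\xi))\,Q(d\xi)-g_t(A_t)\Big)\le C\sqrt{knH}.\tag{12}$$
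Since $g_t\in[-1,3]$, this is trivial if $\eta k>1/2$. Assume $\eta k\le1/2$. The definition of $p_t$ gives
$$\ell_t(a)\le1/\eta,\qquad\sum_aq_t(a)\ell_t(a)\le2\sum_ap_t(a)\ell_t(a)\le2k.$$

Let $\mathbb E_t$ condition on the past and $X_t$, and let $\hat f_t(a)=x_{t,a}^\top\Sigma_t^+x_tY_t$. We have $\mathbb E_t(x_{t,a}^\top\Sigma_t^+x_t)^2=\ell_t(a)$ and $|\eta\hat f_t(a)|\le|Y_t|$. By (1), the Cauchy–Schwarz inequality and $n^{-1/2}\le\eta\sqrt k$,
$$|\mathbb E_t\hat f_t(a)-f_t(a)|\le n^{-1/2}\big(1+\sqrt{\ell_t(a)}\big)\le2\eta\,(k+\ell_t(a)).$$
Sub-Gaussianity gives $\mathbb E_t[Y_t^2e^{|Y_t|}\mid A_t]\le C$. Using $e^y\le1+y+y^2e^{|y|}/2$, we obtain an absolute constant $C_1$ such that
$$\mathbb E_t\exp\big(\pm\eta(\hat f_t(a)-f_t(a))\big)\le\exp\big(C_1\eta^2(k+\ell_t(a))\big).$$
This is the constant used in Algorithm 1. Since $\eta^2(k+\ell_t(a))\le1$, it follows that
$$\mathbb E_te^{\eta(g_t(a)-\hat g_t(a))}\le1,\qquad\mathbb E_te^{\eta\hat g_t(a)}\le1+\eta g_t(a)+C\eta^2(k+\ell_t(a)).\tag{13}$$

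Let $\Gamma(\xi)=\sum_tg_t(a_t(\xi))$ and $\hat\Gamma(\xi)=\sum_t\hat g_t(a_t(\xi))$. The first inequality in (13) and Jensen's inequality give
$$\mathbb E\log\int e^{\eta(\Gamma-\hat\Gamma)}dP\le0.$$
The second gives
$$\mathbb E\log\int e^{\eta\hat\Gamma}dP=\sum_t\mathbb E\log\sum_aq_t(a)e^{\eta\hat g_t(a)}\le\eta\,\mathbb E\sum_t\langle q_t,g_t\rangle+C\eta^2kn.$$
Apply the Donsker–Varadhan inequality, $\int F\,dQ\le\mathrm{KL}(Q\|P)+\log\int e^FdP$, to $F=\eta(\Gamma-\hat\Gamma)$ and to $F=\eta\hat\Gamma$. Adding the results,
$$\mathbb E\int\Gamma\,dQ-\mathbb E\sum_t\langle q_t,g_t\rangle\le\frac{2H}\eta+C\eta kn.$$
Replacing $q_t$ by $p_t$ costs at most $4\eta kn$, and (12) follows. ∎

The second lemma is a standard guarantee for exponential weights. We include its short proof.

**Lemma 11.** *Let $\nu_t(w')\propto\exp\big(-\sum_{u<t}(\langle w',x_u\rangle-Y_u)^2\big)$ on $\mathcal W$, and let $\hat y_t=\sum_{w'}\nu_t(w')\langle w',x_t\rangle$. For every policy,*
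$$\mathbb E\sum_t(\langle w,x_t\rangle-\hat y_t)^2\le Cs\iota.$$

*Proof.* Let $d_t(w')=\langle w',x_t\rangle-f_t(A_t)\in[-2,2]$ and $l_t=d_t^2-2\epsilon_td_t$. Then $\nu_t\propto\exp(-\sum_{u<t}l_u)$. Given the past, $X_t$ and $A_t$, we have $\mathbb Ee^{-l_t}\le e^{-d_t^2/2}\le1-d_t^2/5$. Telescoping and applying Jensen's inequality,
$$\mathbb E\log\Big(\frac1{|\mathcal W|}\sum_{w'}e^{-\sum_tl_t(w')}\Big)\le-\frac15\,\mathbb E\sum_t(\hat y_t-f_t(A_t))^2.$$
Keeping only $w_0$ shows that the left side is at least $-\log|\mathcal W|-4$. Finally, $|\langle w,x_t\rangle-f_t(A_t)|\le n^{-1/2}$. ∎

### C.2 Choosing the Experts

**Lemma 12.** *Under (1), each of the following regret bounds is attained by some policy:*

*(i) $C\sqrt{ksn\iota}$;*

*(ii) $C(kL\iota)^{1/4}n^{3/4}$;*

*(iii) $C(ksDL)^{1/4}\sqrt{n\iota}$.*

*Proof.* **(i)** Use no bonuses. The experts are the greedy policies of the vectors in $\mathcal W$, the prior is uniform, and $Q$ is the point mass at $w_0$. The shortfall is at most $4n^{-1/2}$. Apply Lemma 10 with $H=Cs\iota$.

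**(ii)** If $nL<k\iota$, the bound is trivial, since $R_n\le2n$. Otherwise let $m=\lceil\sqrt{nL/(k\iota)}\rceil$, and use no bonuses. An expert is a tuple in $\{0,\pm e_1,\dots,\pm e_D\}^m$, and it acts greedily for the average $\tilde w$ of the tuple. The prior is uniform, so $H=Cm\iota$ suffices.

Under $Q$, the entries are independent. Each equals $\operatorname{sign}(w_i)e_i$ with probability $|w_i|$, and zero with the remaining probability. For a fixed history, each $\langle\tilde w-w,x_{t,a}\rangle$ is centred and $m^{-1/2}$-sub-Gaussian under $Q$. The shortfall is thus at most
$$2n^{-1/2}+\int\max_a\langle\tilde w-w,x_{t,a}\rangle\,dQ\le2n^{-1/2}+\sqrt{2L/m}.$$
Lemma 10 gives $R_n\le C\sqrt{knm\iota}+n\sqrt{2L/m}$, which proves (ii).

**(iii)** Let $\mathcal B=(ksDL)^{1/4}\sqrt{n\iota}$. If $ksL<D$, then (i) is stronger. If $\mathcal B>n$, the claim is trivial. Otherwise $\sqrt{Dn\iota}\le\mathcal B\le n$, which implies $\mathcal B\ge D\iota$. Set
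$$\lambda=\frac{\mathcal B}{D\iota}\ge1,\qquad\sigma^2=\frac{ksn\iota}{\mathcal B^2}.$$
With the predictions of Lemma 11, the learner computes
$$V_t=I+\sum_{u<t}x_ux_u^\top,\qquad\hat w_t=V_t^{-1}\sum_{u<t}x_u\hat y_u,$$
and, for each action,
$$\psi_{t,a}=\big(V_t^{-1}x_{t,a},\ x_1^\top V_t^{-1}x_{t,a},\ \dots,\ x_{t-1}^\top V_t^{-1}x_{t,a},\ 0,\dots,0\big)\in\mathbb R^{D+n}.$$
For the analysis, define
$$v=\big(w,\ \langle w,x_1\rangle-\hat y_1,\ \dots,\ \langle w,x_n\rangle-\hat y_n\big).$$
Lemma 11 gives $\mathbb E\|v\|_2^2\le Cs\iota$. Since $V_t(w-\hat w_t)=w+\sum_{u<t}x_u(\langle w,x_u\rangle-\hat y_u)$, we have for all $t$ and $a$
$$\langle w,x_{t,a}\rangle=\langle\hat w_t,x_{t,a}\rangle+\langle v,\psi_{t,a}\rangle,\qquad\|\psi_{t,a}\|_2^2=x_{t,a}^\top V_t^{-1}x_{t,a}.\tag{14}$$

The experts are the vectors $\xi\in\mathbb R^{D+n}$, with prior $P=\mathcal N(0,\sigma^2I)$. The bonuses are
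$$B_t(a)=2\min(1,\lambda\|\psi_{t,a}\|_2^2).$$
If some action has bonus $2$, every expert recommends the first such action. Otherwise, expert $\xi$ recommends a maximiser of $\langle\hat w_t,x_{t,a}\rangle+\langle\xi,\psi_{t,a}\rangle$.

Take $Q=\mathcal N(v,\sigma^2I)$. Then $\mathrm{KL}(Q\|P)=\|v\|_2^2/(2\sigma^2)$, so $H=1+Cs\iota/\sigma^2$ suffices.

To bound the shortfall, fix the whole history and a round $t$. If some action has bonus $2$, the shortfall is at most zero. Otherwise, by (14), an expert drawn from $Q$ maximises
$$\langle w,x_{t,a}\rangle+\sigma\|\psi_{t,a}\|_2Z_a,$$
where the $Z_a$ are standard Gaussian and possibly dependent. Let $a$ be its recommendation and let $a^*$ maximise $f_t$. Then
$$\begin{aligned}f_t(a^*)-g_t(a)&\le\frac2{\sqrt n}+\sigma\|\psi_{t,a}\|_2Z_a-2\lambda\|\psi_{t,a}\|_2^2-\sigma\|\psi_{t,a^*}\|_2Z_{a^*}\\&\le\frac2{\sqrt n}+\frac{\sigma^2}{8\lambda}\max_{a'}Z_{a'}^2-\sigma\|\psi_{t,a^*}\|_2Z_{a^*}.\end{aligned}$$
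The last term has mean zero under $Q$. Since $e^{Z_a^2/4}$ has mean $\sqrt2$, the maximum has mean at most $4\log(\sqrt2K)\le4L$. So the shortfall is at most $2n^{-1/2}+\sigma^2L/(2\lambda)$.

For the bonuses, $\lambda\ge1$ and $\min(1,y)\le2\log(1+y)$ give
$$\sum_tB_t(A_t)\le4\lambda\sum_t\log(1+x_t^\top V_t^{-1}x_t)=4\lambda\log\det V_{n+1}\le4\lambda D\log(1+n).$$
Lemma 10 now yields
$$R_n\lesssim\sqrt{kn}+\frac{\sqrt{ksn\iota}}\sigma+\lambda D\iota+\frac{n\sigma^2L}\lambda.$$
The first term is at most $\mathcal B$, and each of the other three equals $\mathcal B$. ∎

### C.3 Proof of Theorem 4

Keeping the first $D$ features gives (1). The first claim follows by taking the best of the trivial bound $2n$ and the three bounds in Lemma 12.

For polynomial decay, take $D=n$ and $m=\lceil(n/K)^{1/(2+\beta)}\rceil$. An expert acts greedily for the sum of two vectors. One is a point of an $n^{-1/2}$-net of the unit $\ell_1$ ball on the first $m$ coordinates. The other is the average of an $m$-tuple as in Lemma 12(ii). With a uniform prior, $H=Cm\log n$ suffices.

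Let $Q$ select the net point closest to the first $m$ coordinates of $w$, and sample the tuple from the remaining coordinates. The corresponding features are bounded by $m^{-\beta/2}$, so the shortfall is at most $4n^{-1/2}+m^{-\beta/2}\sqrt{2L/m}$. We have $nm^{-(1+\beta)/2}\le\sqrt{Knm}$ and $L\le2\log n$. Lemma 10 therefore gives $R_n\le C\sqrt{Knm\log n}$. ∎

### C.4 Proof of Theorem 5

Take an $n^{-1/2}$-net of the parameter set with $D\le(1+2\sqrt n)^d$ points, and let $x_{t,a}$ list the values of $\phi(X_{t,a},\cdot)$ on the net. Moving each $\theta_i^*$ to its nearest net point shows that (1) holds, with $\iota\le Cd\log n$.

If $K>n$, then $\Phi=n$ and the claim is trivial. Otherwise $L\le2\log n$, and the claim follows from $R_n\le2n$ and Lemma 12(i) and (ii). ∎

### C.5 Proof of Corollary 6

In (a)–(c), the logarithm in Theorem 2 or Theorem 3 is at least $\varepsilon\log n$. The upper bounds follow from Theorem 4 with $D=n$ and from Theorem 5.

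In (d), the upper bound follows from Lemma 12, because the first $D$ weights are $\min(s,D)$-sparse. For the lower bound, let $D'=\lfloor(\frac12\log n)^{1/\beta}\rfloor$. For $n\ge n_0(\beta)$, we have $D'\ge2$, $b_{D'}\ge n^{-1/4}$ and $n\ge(D')^8$. Apply the second part of Theorem 1 with dimension $D'$ and sparsity $\min(s,D')$. Since $D/D'\le C_\beta$, this changes $\Psi(n)$ by a factor depending only on $\beta$. Finally, $\log(2D')\le C_\beta\log\log n$.

In (e), use both parts of Theorem 4, and apply Theorem 2 with sparsity $\min(s,\lceil n^{1/(2+\beta)}\rceil)$. ∎
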